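# Q-Learning and Loss-free Prices: A Proof by Adding Up the Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the loss-free pricing theorem of Guarino, Jehiel and Symons-Hicks (2026). The theorem concerns Q-learning market makers with finite price grids, a constant positive learning rate and no experimentation, each of which starts with a non-negative Q-value for some loss-free ask and some loss-free bid. It states that, almost surely, they eventually post only loss-free quotes. We derive it by summing a one-day inequality for a single bounded quantity. The same inequality bounds the expected number of days on which a loss is possible, and it extends the theorem to summable experimentation probabilities.

## 1 Introduction

Why does a Q-learning market maker give up prices that are profitable on average? Guarino, Jehiel and Symons-Hicks (2026), henceforth GJS, answer with their loss-free pricing theorem (their Proposition 1). With a constant learning rate, no experimentation and a sign condition on initial Q-values, competing algorithms almost surely stop posting every quote that can lose money. We take this to be their main theorem and prove it in full. Their separate result on counterfactual updating is not reproved here; Section 5 shows that it needs an additional hypothesis.

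The proof of GJS, the only one we know, follows one price over an infinite history. Arguing by contradiction, it selects the lowest ask posted infinitely often and waits until all lower asks have disappeared. It computes how many consecutive losses make the Q-value of that ask negative, and uses the fact that such a run almost surely occurs. It then shows that the ask is abandoned for good. Bids are treated in the same way.

We instead add up the Q-values of all the quotes that can lose money, over all market makers and both sides of the market. It then no longer matters who trades, or at which price, because every loss lowers the same bounded sum. A suitable exponential of this sum gains at least one unit in expectation on each day on which such a quote is posted, and does not move on other days. Hence the expected number of these days is finite. The proof needs no lowest recurrent price, no run of losses and no abandonment step, and its only probabilistic tool is the law of iterated expectations.

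We keep three observations from GJS: Q-values are bounded, a loss-free quote with a non-negative Q-value keeps it non-negative, and a best quote that is not loss-free loses with positive probability. The economic mechanism goes back to the maxmin result of Sarin and Vahid (1999) for a single decision maker, and is an instance of the "hot stove effect" of Denrell and March (2001). Counting visits by summing the expected increments of a potential is the classical method of Foster (1953), and exponential potentials are also standard (see, e.g., Hajek, 1982). Our contribution is the choice of the aggregate to which this method is applied. In related work, Colliard et al. (2022) study Q-learning market makers by simulation. Xu and Zhao (2026) also track Q-values rather than prices, through a lexicographic order, in Bertrand games with deterministic payoffs.

Sections 2 and 3 recall the market and the algorithm. Section 4 gives the proof and two further uses of it. Section 5 concludes.

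## 2 The Model

The setting is the version of Glosten and Milgrom (1985) used by GJS.

### 2.1 The Asset

On day $d=1,2,\dots$, the asset is worth $V^d=v_H$ with probability $\delta\in(0,1)$ and $V^d=v_L<v_H$ otherwise. The value is revealed when the day ends.

### 2.2 The Market

Each day, $N$ Algorithmic Market Makers (AMMs) post prices. AMM$_i$ posts an ask $a_i^d$ from a finite grid $\mathbf A$ and a bid $b_i^d$ from a finite grid $\mathbf B$. One trader then buys a unit at the lowest ask, sells a unit at the highest bid, or abstains. A tie among market makers is resolved by a uniform draw.

With probability $\mu>0$ the trader is informed: they know $V^d$ and take the most profitable of the three actions. Otherwise they are a noise trader. We need no assumption on how noise traders choose, so the price-elastic and price-inelastic cases of GJS are both covered. Let $\mathcal F^d$ be the history up to and including the choice of the day-$d$ quotes. The value $V^d$ and the trader's type are independent of each other and of $\mathcal F^d$.

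By a *quote* we mean an ask or a bid of a particular AMM. The *payoff* of a posted quote is $\alpha-V^d$ for an executed ask $\alpha$, $V^d-\beta$ for an executed bid $\beta$, and zero if it is not executed.

Asks $\alpha\ge v_H$ and bids $\beta\le v_L$ are *loss-free*: their payoffs are never negative. All other quotes are *risky*, and a day is *risky* if some AMM posts a risky quote on it. We may assume that the grids contain a risky quote. Define

$$
\Delta=\min\Big(\{v_H-\alpha:\alpha\in\mathbf A,\ \alpha<v_H\}\cup\{\beta-v_L:\beta\in\mathbf B,\ \beta>v_L\}\Big)>0,
\qquad p=\mu\min\{\delta,1-\delta\}>0.
$$

Thus every risky quote offers the trader a gain of at least $\Delta$ under one of the two asset values.

## 3 Algorithmic Market Making

Every quote has a Q-value. On day $d$, AMM$_i$ experiments with probability $\varepsilon_i^d$, in which case it posts random prices. Otherwise it is greedy: it posts an ask with the highest Q-value among its asks, and a bid with the highest Q-value among its bids. Ties between Q-values may be broken in any way.

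When a posted quote with Q-value $q$ receives the payoff $\pi$, its Q-value becomes

$$
(1-\lambda)q+\lambda\pi=q+\lambda(\pi-q), \tag{1}
$$

where $\lambda\in(0,1]$ is the constant learning rate. Quotes that were not posted keep their Q-values.

We treat the initial Q-values as given. If they are drawn at random, our statements apply conditionally on the draw, so the almost-sure conclusions are unaffected. The conditions $\lambda>0$ and $0<\delta<1$ are implicit in GJS, and the theorem fails without them.

## 4 Results

### 4.1 The Loss-free Pricing Result

The last sentence of the following statement is Proposition 1 of GJS.

**Proposition 1.** *Suppose that the learning rate is a constant $\lambda\in(0,1]$, that no AMM experiments, and that every AMM has a loss-free ask and a loss-free bid with non-negative initial Q-values. Then the expected number of risky days is finite. In particular, almost surely there is a day after which $a_i^d\ge v_H$ and $b_i^d\le v_L$ for every AMM$_i$.*

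*Proof.* By (1), a Q-value is always a weighted average of its initial value and the payoffs of its quote. So all Q-values are bounded by a constant, and those of the loss-free quotes in the hypothesis stay non-negative. As the AMMs are greedy, every posted quote has $q\ge0$, and its increment in (1) is at most $\lambda\pi$.

Let $S^d$ be the sum of the Q-values of all risky quotes of all AMMs at the start of day $d$, and fix a constant $C$ with $|S^d|\le C$ for all $d$. If day $d$ is not risky, then $S^{d+1}=S^d$. If it is risky, then with probability at least $p$, given $\mathcal F^d$, the trader is informed and is offered a gain of at least $\Delta$. In that event the trader takes the best trade. One quote, necessarily risky, receives a payoff of at most $-\Delta$, and all other posted quotes receive zero. Hence $S^{d+1}\le S^d-\lambda\Delta$ in that event.

Choose $\theta>0$ with $pe^{\theta\lambda\Delta}=2$, and set $Z^d=e^{\theta(C-S^d)}$. Then $1\le Z^d\le K$, where $K=e^{2\theta C}$. On a risky day, counting only the event just described,

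$$
E[Z^{d+1}\mid\mathcal F^d]\ \ge\ pe^{\theta\lambda\Delta}Z^d\ =\ 2Z^d\ \ge\ Z^d+1,
$$

while on any other day $Z^{d+1}=Z^d$. Taking expectations gives

$$
\Pr(\text{day } d \text{ is risky})\ \le\ E[Z^{d+1}]-E[Z^d]. \tag{2}
$$

Summing (2) over $d$ shows that the expected number of risky days is at most $K$. This number is therefore almost surely finite. Q.E.D. □

Intuitively, greedy Q-learning acts as a stop-loss rule. Each day $S^d$ changes by at most $\lambda$ times the payoff on risky quotes. So on every history, and over any stretch of days, the AMMs' joint net loss on these quotes is at most $2C/\lambda$. Yet every risky day brings a fixed chance of a further loss, and the cap can be respected only if such days come to an end.

The sum $S^d$ itself may well rise in expectation, since risky quotes can be profitable on average. This is the reason for the exponential. It weights a loss so heavily that all other outcomes of the day can be ignored.

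### 4.2 A Fixed-price Competitor

GJS obtain their Proposition 2 by invoking Sarin and Vahid (1999). It also follows from the proof above. In line with their footnote 2, we take the competitor's bid to be no higher than its ask.

**Proposition 2.** *Let a single AMM, satisfying the assumptions of Proposition 1, face a market maker who always posts the ask $\bar a$ and the bid $\bar b$, where $v_L<\bar b\le\bar a<v_H$. Almost surely there is a day after which the AMM's ask is above $\bar a$ and its bid is below $\bar b$, so that it no longer trades.*

*Proof.* Reserve the word "risky" for the AMM's asks $\alpha\le\bar a$ and bids $\beta\ge\bar b$, and keep the same $\Delta$. Suppose that the AMM posts a risky ask. With probability at least $p$, the trader is informed and $V^d=v_H$, and the trader then makes a trade that gains at least $\Delta$. If the trader buys, the AMM is the seller with probability at least $1/2$. If the trader sells, the executed bid exceeds $v_H>\bar b$, so it is a risky bid of the AMM. The case in which the AMM posts a risky bid is symmetric.

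Thus, on a risky day, one of the AMM's risky quotes loses at least $\Delta$ with conditional probability at least $p/2$. The proof of Proposition 1 now applies with $p/2$ in place of $p$. Q.E.D. □

### 4.3 Experimentation

GJS remark that their theorem survives if experimentation stops at some date, and they study exponentially declining experimentation by simulation. Inequality (2) handles both cases, because a day of experimentation costs at most $K$.

**Corollary 1.** *Keep the assumptions of Proposition 1, but let AMM$_i$ experiment on day $d$ with probability $\varepsilon_i^d$. With $K$ as above, the expected number of risky days among the first $D$ is at most*

$$
K\Big(1+\sum_{d=1}^{D}\sum_{i=1}^N\varepsilon_i^d\Big).
$$

*In particular, if $\sum_d\varepsilon_i^d<\infty$ for every $i$, then almost surely all posted quotes are eventually loss-free.*

*Proof.* The bounds on the Q-values, including the non-negativity of those in the hypothesis, do not depend on how quotes are chosen. Include the day-$d$ decisions to experiment in $\mathcal F^d$. If nobody experiments on day $d$, the previous estimates for $Z^{d+1}$ hold unchanged. If somebody does, we still have $Z^{d+1}-Z^d+K\ge1$. Therefore

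$$
\Pr(\text{day } d \text{ is risky})\ \le\ E[Z^{d+1}]-E[Z^d]+K\sum_{i=1}^N\varepsilon_i^d .
$$

Summing over $d\le D$ gives the bound, and letting $D\to\infty$ gives the last claim. Q.E.D. □

The corollary covers the process in the baseline simulations of GJS, where $\lambda=0.1$, $\varepsilon_i^d=e^{-0.00004d}$ and all initial Q-values are positive. The constant $K=(2/p)^{2C/(\lambda\Delta)}$ is very large, however, and does not explain the speed of convergence in those simulations.

## 5 Discussion and Conclusions

The step of the original proof that takes most work to write out is the occurrence of a long run of losses, which GJS state without proof. The lowest recurrent ask, and the date after which nobody undercuts it, both depend on the entire future. Moreover, the days on which a given AMM posts that ask are random and need not be adjacent. A complete treatment calls for stopping times and a conditional Borel–Cantelli argument, or an equivalent. Adding up the Q-values removes this step, since (2) compares only one day with the next. It also covers crossed quotes without a separate argument, since the side on which the informed trader trades is irrelevant.

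Our results concern the baseline algorithm only. Proposition 3 of GJS asserts that counterfactual updating, without experimentation, leads to competitive prices as the grid becomes fine. Its only condition on initial Q-values is that each AMM has a non-negative one at some ask weakly above the competitive ask, and at some bid weakly below the competitive bid. With price-elastic noise traders, whose valuations lie in $[v_L-\xi,v_H+\xi]$, this is not enough.

To see why, let the highest ask exceed $v_H+\xi$ and the lowest bid lie below $v_L-\xi$, as in their calibration. For every AMM, give these two quotes the initial Q-value $1$ and all others the value $-1$. All AMMs post the two extreme quotes, and nobody trades. The counterfactual rule (their equations (30)–(32) and (48)–(50)) then multiplies the two posted Q-values by one minus the learning rate and changes no others. The same quotes are therefore posted forever, whatever the tick size. This example does not bear on the price-inelastic case, or on their simulations, which include experimentation.

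The loss-free pricing theorem, by contrast, holds as GJS state it. It rests on two facts: the total Q-value of the risky quotes is bounded, and every day on which one is posted brings a fixed chance of lowering that total by a fixed amount.
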